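# Optimal Histograms for Range Queries: A Dichotomy under ETH for Positive Polynomial Query Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Histograms are routinely used to answer range queries, but the classical dynamic program optimizes them for equality queries. We study the problem of placing $B$ buckets on $N$ values, each bucket storing its average, so as to minimize the mean squared error over a mix of range queries.

When all ranges are equally likely, we show that an optimal histogram can be found in time $N^{O(\log B)}$, and that the exponent must be $\Omega(\log B)$ under the Exponential Time Hypothesis (ETH). Under ETH the problem is therefore neither polynomial nor NP-hard. This is one case of a dichotomy. Let the endpoints of a range be drawn from any fixed positive symmetric polynomial density with rational coefficients. If the coefficient matrix is positive semidefinite, the best exponent under ETH is $\Theta(\log B)$. Otherwise the problem is NP-hard, and the best exponent under ETH is $\Theta(B)$. The lower bounds use large frequencies, and each of these densities admits a fully polynomial approximation scheme. In contrast, when an arbitrary query mix is part of the input, no approximation factor is achievable in polynomial time unless P = NP, even with $N^{1-\epsilon}$ times as many buckets.

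## 1 Introduction

A histogram replaces a long vector of frequencies by the averages of a few intervals, called *buckets*. Where the bucket boundaries belong depends on the queries to be answered. For equality queries, the squared error is a sum of one term per bucket. Jagadish, Koudas, Muthukrishnan, Poosala, Sevcik and Suel [JKM+98] used this fact to compute the optimal histogram in $O(N^2B)$ time.

A range query incurs an error at each of its two ends. These errors usually arise in different buckets, and they may add up or cancel. Section 8.2 of [JKM+98] proposes to fold the query mix into the cost of each bucket and run the same dynamic program. Such costs leave out the cancellation, so the result need not minimize the squared error of the answers. This leaves two questions:

(1) How hard is it to find the histogram that is optimal for range queries?

(2) How does the answer depend on the query mix?

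**Our Contributions.** We answer both questions for histograms that store bucket averages, under squared error, when the endpoints follow a positive symmetric polynomial density $R(x,y)=\sum C_{ij}x^iy^j$. We also treat the mix used in the experiments of [JKM+98], in which the start of a range is uniform and the end is uniform to the right of the start. We call it the *start-first* mix. In the following table, the lower bounds on the exponents assume ETH.

| Query mix | Exact solution | Approximation |
|---|---|---|
| Uniform over all ranges | $N^{\Theta(\log B)}$ | $1+\epsilon$ |
| $C$ positive semidefinite | $N^{\Theta(\log B)}$ | $1+\epsilon$ |
| $C$ not positive semidefinite | $N^{\Theta(B)}$, NP-hard | $1+\epsilon$ |
| Start-first | $N^{\Theta(B)}$, NP-hard | $1+\epsilon$ |
| Arbitrary, part of the input | NP-hard | none unless P = NP |

The uniform mix lies on the boundary of the dichotomy. For the density $1+\eta(x-\frac12)(y-\frac12)$ with rational $\eta$, the problem is quasi-polynomial if $0\le\eta<4$ and NP-hard if $-4<\eta<0$.

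In Section 4, we give the exact algorithm and the approximation scheme.

In Section 5, we prove our main technical result. Any layered graph with two weights per arc can be encoded in a single frequency vector. The good histograms are then exactly the paths of the graph, and their errors equal a prescribed quadratic function of the path weights. The query mix is fixed, so the encoding must be done entirely in the data.

In Section 6, we use the encoding to prove the lower bounds. The hard instances have frequencies of $O(\log B\log N)$ bits for the exponent $\log B$, and of $O(B\log N)$ bits for the exponent $B$.

In Section 7, we show that arbitrary mixes are inapproximable even when all frequencies are at most 7. Section 8 lists the cases that remain open.

## 2 Related Work

In the database community, the algorithm of [JKM+98] was followed by fast approximations for equality queries [GKS06, ADH+15]. Koudas, Muthukrishnan and Srivastava [KMS00] showed that histograms optimized for equality queries can be suboptimal for ranges. They gave polynomial algorithms for one-sided and hierarchical ranges (see also [GKS02]).

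The closest work is that of Gilbert, Kotidis, Muthukrishnan and Strauss [GKMS01]. For the uniform mix, they gave a pseudo-polynomial algorithm, approximations, and polynomial algorithms for modified summaries. Muthukrishnan and Strauss [MS03] gave further approximation algorithms for this mix. We know of no earlier quasi-polynomial exact algorithm or super-polynomial lower bound for it, and of no classification of query mixes.

In combinatorial optimization, Gusfield [Gus80] showed that the shortest path in an $n$-node graph changes $n^{O(\log n)}$ times when the arc costs vary linearly with a parameter. Nikolova, Kelner, Brand and Mitzenmacher [NKBM06] used this bound to optimize nonlinear functions of two path weights. Section 4.1 applies their approach to histograms, and we claim no novelty for its counting argument.

Carstensen [Car83] and Mulmuley and Shah [MS01] showed that Gusfield's bound is tight. Gajjar and Radhakrishnan [GR19] extended the lower bound to planar graphs and gave upper bounds for more parameters. The three-copy recursion in Section 6.1 comes from these constructions. They bound the number of shortest paths rather than the running time of algorithms, so we supply different weights and a full analysis.

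## 3 Definitions and Problem Formulation

Let $F[1],\dots,F[N]$ be positive integer frequencies, with prefix sums $P_0=0,P_1,\dots,P_N$. A *histogram* $S$ is a set of boundaries $0=s_0<s_1<\dots<s_k=N$, and its buckets are the intervals $(s_j,s_{j+1}]$.

Replacing each frequency by its bucket average replaces $P$ by the piecewise linear function $H$ that interpolates $P$ at the boundaries. We call $e=P-H$ the *residual*. The estimate for the range $(a,b]$ is $H_b-H_a$, so its error is $e_b-e_a$. Adding a linear function to $P$ leaves the residual unchanged. Hence any integer sequence with $P_0=0$ can be turned into a valid input.

A *query mix* assigns a weight $w(a,b)\ge0$ to each pair $0\le a<b\le N$. For vectors $f,g$ indexed by $0,\dots,N$, define

$$\mathcal E(f,g)=\sum_{a<b}w(a,b)(f_b-f_a)(g_b-g_a).$$

The error of a histogram is $\mathrm{Err}(S)=\mathcal E(e,e)$.

**Definition 1 (Range-optimal histogram problem):** *Given $F$ and $2\le B\le N$, find a histogram with at most $B$ buckets that minimizes* $\mathrm{Err}$.

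A *density* $R$ defines the mix $w(a,b)=R(a/N,b/N)$ for every $N$. Normalization is irrelevant.

**Definition 2 (Regular density):** *A density is regular if $R(x,y)=\varphi(x)^{T}C\varphi(y)$, where $C$ is a rational $r\times r$ matrix and the following hold.*

- *The entries $\varphi_0,\dots,\varphi_{r-1}$ of $\varphi$ are rational functions over $\mathbb Q$ with no pole in $[0,1)$, and $\varphi_i(x)=x^i+O(x^{i+1})$ as $x\to0$.*
- *$R$ has no pole in $[0,1)\times[0,1]$, and $R(x,y)\ge\rho$ for some $\rho>0$ and all $0\le x<y\le1$.*

Every polynomial over $\mathbb Q$ that is positive on $[0,1]^2$ is regular, with $\varphi_i(x)=x^i$. Drawing two endpoints from such a density and sorting them gives a symmetric $C$. The start-first mix has $R(x,y)=1/(1-x)$. It is regular with

$$\varphi(x)=\Big(1,\ \frac{x}{1-x}\Big),\qquad C=\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$

Until Section 7, $R$ is a fixed regular density, and constants may depend on it. Running times omit factors polynomial in the bit length of the frequencies. We write $\langle f,g\rangle$ and $\|f\|$ for the Euclidean inner product and norm. The *moment vector* of $f$ is

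$$\mu(f)=\sum_{t<N}f_t\,\varphi(t/N).$$

Let $d_t$ be the total weight of the pairs that contain $t$. Expanding the definition of $\mathcal E$ gives

$$\mathcal E(f,g)=\sum_t d_tf_tg_t-\sum_{a<b}w(a,b)(f_ag_b+f_bg_a).\tag{1}$$

**Lemma 1** *We have $d_0=\Theta(N)$, and the following hold.*

*(a) If the support of $f$ lies strictly to the left of that of $g$, and $g_N=0$, then $\mathcal E(f,g)=-\mu(f)^TC\mu(g)$.*

*(b) If $f$ and $g$ are supported in $[0,X]$, where $1\le X\le N/2$, then $\mathcal E(f,g)/d_0=\langle f,g\rangle+O(X/N)\|f\|\|g\|$.*

*(c) If $\bar e$ is the mean of $e$, then $\mathcal E(e,e)\ge\rho(N+1)\|e-\bar e\|^2$.*

**Proof.** Part (a) follows from (1). On $[0,\frac12]\times[0,1]$, the function $R$ is bounded and Lipschitz. Thus $d_0=\Theta(N)$, and $d_t=d_0+O(X)$ for $t\le X$. In (b), the second sum of (1) is $O(\sum|f_a|\sum|g_b|)=O(X)\|f\|\|g\|$, which gives the claim. Part (c) follows from the identity $\sum_{a<b}(e_b-e_a)^2=(N+1)\|e-\bar e\|^2$. ∎

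## 4 Range-Optimal Histograms

We give two algorithms: (1) an exact algorithm for symmetric positive semidefinite $C$, and (2) an approximation scheme for every regular density. Both use the fact that the restriction $e^I$ of the residual to a bucket $I$ depends only on $I$.

### 4.1 An Optimal Algorithm

Let $C$ be symmetric and positive semidefinite. By (1),

$$\mathrm{Err}(S)=Q(S)-\mu(e)^TC\mu(e),\qquad Q(S)=\sum_{t<N}\big(d_t+R(t/N,t/N)\big)e_t^2.$$

For $c\in\mathbb R^r$, define $\mathrm{Cost}_c(S)=Q(S)-2c^TC\mu(e)$. This is a sum of bucket costs, each affine in $c$, and

$$\mathrm{Cost}_c(S)+c^TCc=\mathrm{Err}(S)+(\mu(e)-c)^TC(\mu(e)-c)\ \ge\ \mathrm{Err}(S).$$

If $c$ is the moment vector of the residual of an optimal histogram, equality holds for that histogram. Every minimizer of this $\mathrm{Cost}_c$ is then optimal. It therefore suffices to list a minimizer for every $c$, and return the listed histogram of least error.

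Let $A_c[i,j]$ be the cost of bucket $(i,j]$ for $i<j$, zero for $i=j$, and infinite for $i>j$. The minimum of $\mathrm{Cost}_c$ is entry $(0,N)$ of the $B$th min-plus power of $A_c$. Repeated squaring and multiplication compute this power with $O(\log B)$ products.

We perform the products for all $c$ at once. We maintain a cover of $\mathbb R^r$ by closed convex polyhedra. On each polyhedron, every finite entry of the current power is one affine function, attained by one stored partition. Initially the cover is $\{\mathbb R^r\}$.

Within a polyhedron, the next product is determined by $O(N^4)$ comparisons between affine functions. The corresponding hyperplanes cut the polyhedron into $O(N^{4r})$ full-dimensional cells, which can be listed in polynomial time by linear programming. Their closures form the next cover. After the last product there are $N^{O(r\log B)}$ polyhedra, each with its minimizer.

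**Theorem 1** *For a regular density with symmetric positive semidefinite $C$, a range-optimal histogram can be computed in time $N^{O(\log B)}$.*

### 4.2 An Approximation Algorithm

As in [GKMS01], we carry a sum of residuals in the state of the dynamic program. By Lemma 1(a),

$$\mathrm{Err}(S)=\sum_I\mathcal E(e^I,e^I)-2\sum_{I\text{ left of }I'}\mu(e^I)^TC\mu(e^{I'}).\tag{2}$$

Let $Y=\max_t|e_t|$ for an optimal histogram. There are $O(N^2)$ possible values of $Y$, one per bucket. We try them all and return the best histogram found. The ranges $(0,t]$ show that the optimal error is at least $\rho Y^2$.

Discard every bucket whose residual exceeds $Y$ in absolute value. If $Y=0$, any partition into at most $B$ remaining buckets is optimal. Otherwise, the entries of $\mu(e^I)$ and $C\mu(e^I)$ have absolute value at most $YN^K$, for a constant $K$.

Round the entries of each left factor $\mu(e^I)$ in (2) to multiples of $\epsilon\rho Y/(4rN^{K+2})$. This changes (2) by at most $\epsilon\rho Y^2/4$. A sum of rounded vectors takes $(N/\epsilon)^{O(1)}$ values. We can thus minimize the rounded objective by dynamic programming over the last boundary, the number of buckets used, and this sum.

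**Theorem 2** *For every regular density and $0<\epsilon<1$, a histogram with at most $B$ buckets and error at most $1+\epsilon$ times the optimum can be computed in time $(N/\epsilon)^{O(1)}$.*

## 5 Encoding Paths as Histograms

A *layered graph* of depth $T$ has node layers $0,\dots,T$, and each arc goes from one layer to the next. Parallel arcs are allowed. Layer 0 consists of the source and layer $T$ of the sink. A *path* runs from source to sink unless stated otherwise, and we assume that every node and arc lies on one. Each arc $\alpha$ has integer weights $q(\alpha)$ and $z(\alpha)$ of absolute value at most $W$, where $W\ge1$. Their sums along a path $\pi$ are $q(\pi)$ and $z(\pi)$.

Fix a rational vector $\omega$ with $\sigma=\omega^TC\omega\ne0$. We will encode the problem of minimizing

$$q(\pi)-\operatorname{sgn}(\sigma)\,z(\pi)^2.$$

The data has three scales. A large zigzag forces one boundary near each of its corners. Features near the corners force these boundaries to spell out a path. Tiny corrections then give each path exactly the desired error.

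Let $D=3(2r+1)$, take any $B>DT$, and put $J=B-1$. Let $m$ be an upper bound on $B$ and on the numbers of nodes and arcs. Set

$$L=4m^K,\qquad N=L^3,$$

where $K$ is a sufficiently large integer constant. The notation $O^*(\cdot)$ hides polynomials in $m$ that do not depend on $K$ or $W$. In particular, any positive power of $L$ dominates $O^*(1)$.

### 5.1 The Construction

**The Zigzag.** Let $\ell_0,\dots,\ell_J$ be the lines such that $\ell_0(t)=t$, $\ell_j$ has slope $(-1)^j$, and $\ell_{j-1}$ meets $\ell_j$ at the *corner* $jL$. Let $Z=\ell_j$ on $[jL,(j+1)L]$ for $j<J$, and $Z=\ell_J$ on $[JL,N]$.

The sequence $P$ will equal $Z$ except near the corners $L,2L,\dots,JL$. For now we allow it to be rational. A position $t$ near corner $j$ has two *labels*,

$$x=\ell_{j-1}(t)-P_t,\qquad y=P_t-\ell_j(t).$$

They satisfy

$$t=jL-(-1)^j(x+y)/2.\tag{3}$$

**Words.** Give the nodes of each layer distinct *names* from $\{0,20,\dots,20(m-1)\}$, naming the source and the sink 0. Give the arcs distinct names from $\{20m,40m,\dots,20m^2\}$.

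The *run* of a node or arc is its name multiplied by the sequence $(-1)^i\binom{2r}{i}$, $i=0,\dots,2r$. The *word* of an arc $\alpha$ from $u$ to $v$ consists of the runs of $u$, $\alpha$ and $v$, in that order, and has length $D$. The word $\lambda_0,\dots,\lambda_J$ of a path is the concatenation of the words of its arcs, padded with zeros.

A *candidate* at corner $j$ is a pair $(x,y)$ that occurs as $(\lambda_{j-1},\lambda_j)$ for some path. The candidates can be listed arc by arc, and there are at most $m$ per corner. The only candidate at corner $J$ is $(0,0)$. We need two properties.

(C1) *Distinct candidates at a corner have distinct sums $x+y$, all divisible by 20.* Inside a run, the sum is a fixed nonzero multiple of the name, since $\binom{2r}{i}\ne\binom{2r}{i+1}$. Between a node run and an arc run, it is the sum of the two names, which determines the arc. Between two words, it is twice the name of the common node.

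(C2) *If candidates $(x_j,y_j)$, $1\le j\le J$, satisfy $y_{j-1}=x_j$ for all $j\ge2$, then they come from a single path.* Any entry of a run determines its node or arc, and candidates between runs join only incident objects.

**The Data.** For each candidate $(x,y)$ at corner $j$, let $p$ be the position given by (3), and set

$$P_p=\ell_j(p)+y+\xi_p.$$

Up to the correction $\xi_p$, position $p$ now has labels $(x,y)$. Candidate positions lie within $O^*(1)$ of their corners. By (C1), they are at least 10 apart.

Let $g_p$ take the values $1,-1,0,-1,1$ at $p-2,\dots,p+2$, and zero elsewhere. Add $\eta_pg_p$ to $P$, where

$$\eta_p=(-1)^jL\,(1+x^2+y^2)/24+\zeta_p.$$

The vector $g_p$ is orthogonal to affine functions, and $\langle g_p,\max(t-p,0)\rangle=1$. It therefore measures the change of slope at $p$, and it will reward a histogram for placing a boundary there.

The corrections $\xi_p$ and $\zeta_p$ are chosen in Section 5.3. They will satisfy

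$$\xi_p=O^*(1/L),\qquad \zeta_p=O^*(1),\qquad \xi_p=0\text{ at corner }J.\tag{4}$$

Put $\Delta=P-Z$, so that $\|\Delta\|=O^*(L)$. For a histogram, put $f=H-Z$, so that $e=\Delta-f$. For a path $\pi$, the *path histogram* $S_\pi$ has its interior boundaries at the positions of the $J$ candidates of $\pi$.

### 5.2 Good Histograms Are Paths

**Lemma 2** *Assume (4). There is a number $E_0$ such that every path histogram has $\mathrm{Err}/d_0=E_0+O^*(1)$, and every other histogram with at most $B$ buckets has $\mathrm{Err}/d_0\ge E_0+L/7$.*

**Proof.** Let $E_0=\|\Delta\|^2+2\sum_p\eta_p\langle g_p,Z\rangle$, which is $O^*(L^2)$.

*Step 1: locating the boundaries.* Suppose that $\mathrm{Err}(S)/d_0\le E_0+L$. We show that $S$ has the following properties, which path histograms have by construction.

- It has one interior boundary $s_j$ at distance less than $L/4$ from each corner $j$, and no others.
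- The labels $x_j,y_j$ of $s_j$ are $O^*(\sqrt L)$, and $y_J=0$.
- No boundary is at $p\pm1$ or $p\pm2$ for a candidate position $p$.

Lemma 1(c) gives $\|e-\bar e\|=O^*(L)$, and hence $\|f+\bar e\|=O^*(L)$. If no boundary were near corner $j$, then $f+\bar e$ would be affine for a length $L/4$ on each side of $jL$, with slopes differing by 2. Its norm would then be $\Omega(L^{3/2})$, a contradiction. Since there are at most $J$ interior boundaries, the first property follows.

An affine function with norm $X$ on $n\ge2$ consecutive integers is $O(X/\sqrt n)$ on that interval, and on any constant-factor enlargement of it. Let $H^j$ be the line carrying $H$ on $[s_j,s_{j+1}]$.

On $[(J+1)L,N]$ we have $f=H^J-\ell_J$. Thus $H^J-\ell_J+\bar e=O^*(L^{-1/2})$ throughout $[0,N]$. Since $H^J-\ell_J$ vanishes at $N$, both $\bar e$ and $y_J$ are $O^*(L^{-1/2})$. For $j<J$, the same argument on the middle half of $[jL,(j+1)L]$ gives $H^j-\ell_j=O^*(\sqrt L)$ on $[s_j,s_{j+1}]$. This bounds all the labels.

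The value of $\Delta$ at $s_j$ is $-x_j$ or $y_j$, whereas $|\Delta|\ge L/25$ at $p\pm1$ and $p\pm2$. This gives the third property. It follows that $\Delta$ vanishes at $s_J$. So $y_J$ is an integer, and must be zero.

*Step 2: evaluating the error.* Let $S$ have the three properties. Put $y_0=0$ and $\Lambda=1+\max_j\max(|x_j|,|y_j|)$. By (3), $|s_j-jL|\le\Lambda$.

For $j<J$, the function $H-\ell_j$ runs linearly from $y_j$ at $s_j$ to $-x_{j+1}$ at $s_{j+1}$. Define $\hat f$ on $[jL,(j+1)L)$ by interpolating these two values between $jL$ and $(j+1)L$ instead, and let $\hat f=0$ from $JL$ on. Then

$$f-\hat f=\begin{cases}O(\Lambda)&\text{within distance }\Lambda\text{ of a corner},\\ O(\Lambda^2/L)&\text{elsewhere.}\end{cases}\tag{5}$$

Both functions are $O(\Lambda)$ and vanish beyond $(J+1)L$. A linear function running from $y$ to $-x$ has mean square

$$(y^2-xy+x^2)/3=\big((y-x)^2+x^2+y^2\big)/6.$$

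Since $y_0=y_J=0$, we obtain

$$\|f\|^2=\frac L6\sum_{j=1}^J\big[(y_{j-1}-x_j)^2+x_j^2+y_j^2\big]+O^*(\Lambda^3).$$

Next, summing over candidate positions $p$,

$$\langle\Delta,f\rangle=\sum_p\Delta_pf_p+\sum_p\eta_p\langle g_p,H\rangle-\sum_p\eta_p\langle g_p,Z\rangle.$$

The first sum is $O^*(\Lambda)$. If $p$ is not a boundary, then $H$ is affine on $[p-2,p+2]$, and $\langle g_p,H\rangle=0$. If $p=s_j$, then $\langle g_p,H\rangle=2(-1)^j+O(\Lambda/L)$. By (4), in that case

$$2\eta_p\langle g_p,H\rangle=\frac L6(1+x_j^2+y_j^2)+O^*(\Lambda).$$

Finally, $\|e\|=O^*(L)$, so Lemma 1(b) gives $\mathrm{Err}(S)/d_0=\|\Delta-f\|^2+O^*(1)$. Combining these estimates yields

$$\mathrm{Err}(S)/d_0=E_0-\frac{JL}{6}+\frac L6\,\Xi+O^*(\Lambda^3),$$

where

$$\Xi=\sum_{j=1}^J(y_{j-1}-x_j)^2+\sum_{j:\ s_j\text{ is not a candidate position}}(1+x_j^2+y_j^2).$$

We now replace $E_0$ by $E_0-JL/6$. Histograms excluded by the supposition of Step 1 still have $\mathrm{Err}/d_0>E_0+L$.

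A path histogram has $\Lambda=O^*(1)$ and $\Xi=O^*(L^{-2})$, which proves the first claim. Any other histogram with the three properties has $\Xi\ge1$, by (C2). It also has $\Lambda^2=O^*(\Xi)$, and hence $\Lambda^3=O^*(\sqrt L\,\Xi)$. This proves the second claim. ∎

### 5.3 Setting the Errors Exactly

Let $\alpha$ be an arc into layer $k$. The boundaries $s_{D(k-1)},\dots,s_{Dk}$ are the same for all path histograms that use $\alpha$. So is the restriction of $f$ to $(s_{D(k-1)},s_{Dk}]$, which we call $f_\alpha$.

The $2r$ candidates inside the run of $\alpha$ are used only by paths through $\alpha$. We call them *private*, and only private candidates will receive nonzero corrections. Thus $f=\sum_{\alpha\in\pi}f_\alpha$ for $S_\pi$. Put $\theta=1/(WN^r)$.

**Lemma 3** *Corrections $\xi_p=O^*(1/L)$ can be chosen so that $\mu(f_\alpha)=\theta z(\alpha)\,\omega$ for every arc $\alpha$.*

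**Proof.** Rescale the moments as $\tilde\mu_i=L^{2i-1}\mu_i$, for $0\le i<r$. For $t=O^*(L)$, Definition 2 gives

$$L^{2i}\varphi_i(t/N)=(t/L)^i+O^*(L^{-2}).$$

With all corrections zero, (5) therefore gives

$$\tilde\mu_i(f_\alpha)=\sum_j\lambda_j\int_0^1(1-2\tau)(j+\tau)^i\,d\tau+O^*(1/L),$$

where $j$ ranges over the word of $\alpha$. The integral is a polynomial in $j$ of degree less than $r$. Each run applies a finite difference of order $2r$ to it, so the sum vanishes. The rescaled target is also $O^*(1/L)$.

Now take private candidates of $\alpha$ at $r$ consecutive corners. Raising the one at corner $j$ by $\xi$ adds $\xi$ times a hat function to $f_\alpha$, and changes no other $f_{\alpha'}$. The $i$th rescaled moment of this hat is

$$\int_{-1}^1(1-|\tau|)(j+\tau)^i\,d\tau+O^*(1/L).$$

This integral is a monic polynomial in $j$ of degree $i$. The $r\times r$ matrix of these integrals thus has a Vandermonde determinant, of absolute value at least 1, and its entries are $O^*(1)$. Its inverse is $O^*(1)$, and this remains true after a perturbation of size $O^*(1/L)$. Solving the exact linear system gives the required corrections. ∎

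Fix these $\xi_p$. The $\zeta_p$ do not affect any $f_\alpha$, because they do not change $P$ at candidate positions.

**Lemma 4** *Corrections $\zeta_p=O^*(1)$ and a number $E_1$ can be chosen so that, for every path $\pi$,*

$$\mathrm{Err}(S_\pi)=E_1+\theta^2|\sigma|\big(q(\pi)-\operatorname{sgn}(\sigma)z(\pi)^2\big).$$

**Proof.** For distinct arcs $\alpha,\alpha'$ of a path, Lemmas 1(a) and 3 give $\mathcal E(f_\alpha,f_{\alpha'})=-\theta^2\sigma z(\alpha)z(\alpha')$. Hence

$$\mathrm{Err}(S_\pi)=\mathcal E(\Delta,\Delta)+\sum_{\alpha\in\pi}\Psi(\alpha)-\theta^2\sigma z(\pi)^2,\tag{6}$$

where

$$\Psi(\alpha)=\mathcal E(f_\alpha,f_\alpha)-2\mathcal E(\Delta,f_\alpha)+\theta^2\sigma z(\alpha)^2.$$

First set all $\zeta_p=0$. By Lemma 2 and (6), the $\Psi$-lengths of all paths agree up to $O^*(d_0)$. For each node $v$, let $h(v)$ be the $\Psi$-length of some route from the source to $v$. For an arc $\alpha$ from $u$ to $v$, the number $\Psi(\alpha)+h(u)-h(v)$ is the difference between the lengths of two routes to $v$. Extending both to the sink in the same way shows that it is $O^*(d_0)$.

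Keep $h$ fixed. For each arc $\alpha'$, choose one private candidate position $p(\alpha')$, and treat its correction $\zeta$ as an unknown. We require

$$\Psi(\alpha)+h(u)-h(v)=\theta^2|\sigma|\,q(\alpha)\quad\text{for every arc }\alpha\text{ from }u\text{ to }v.\tag{7}$$

This is a square linear system, with coefficients $-2\mathcal E(g_{p(\alpha')},f_\alpha)$ and right-hand sides $O^*(d_0)$.

A private position is at least 10 away from its corner and from all other candidate positions. So $\langle g_{p(\alpha')},f_\alpha\rangle$ is zero for $\alpha\ne\alpha'$, and is $\pm2+O^*(1/L)$ for $\alpha=\alpha'$. By Lemma 1(b), the coefficient matrix divided by $d_0$ is within $O^*(1/L)$ of a diagonal matrix with entries $\pm4$. The system therefore has a solution of size $O^*(1)$.

Substituting (7) into (6) proves the lemma, with $E_1=\mathcal E(\Delta,\Delta)+h(\text{sink})$ evaluated for the final $\Delta$. ∎

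**Theorem 3** *Fix a regular density and a rational $\omega$ with $\sigma=\omega^TC\omega\ne0$. Given a layered graph and $B,m,W$ as above, one can compute in time polynomial in $m$ and $\log W$ a threshold and a frequency vector of length $m^{O(1)}$ with entries at most $(mW)^{O(1)}$. The optimal error with $B$ buckets is at most the threshold if and only if some path has $q(\pi)-\operatorname{sgn}(\sigma)z(\pi)^2\le0$.*

**Proof.** The corrections solve rational linear systems of polynomial size, and they satisfy (4). By Lemma 2, the optimum is a path histogram. Let $\Gamma=\theta^2|\sigma|$. By Lemma 4, the optimal error is at most $E_1$ if the required path exists, and at least $E_1+\Gamma$ otherwise.

It remains to make the data integral. All $|P_t|$ and all weights $w(a,b)$ are at most $N^{O(1)}$. Rounding $P$ to multiples of $1/U$ changes every residual by at most $2/U$, and hence every error by at most $N^{O(1)}/U$. This is less than $\Gamma/4$ for a suitable integer $U=(mW)^{O(1)}$. Multiply the rounded sequence by $U$, and add a linear function to make its increments positive. The threshold is $U^2(E_1+\Gamma/2)$. ∎

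## 6 Lower Bounds

ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. By the sparsification lemma [IPZ01] and the standard linear-size reductions, ETH implies the same statement for 3-Coloring on $\nu$ vertices, and for Subset Sum on $\nu$ numbers of $O(\nu)$ bits. We combine these facts with Theorem 3 and the usual device of splitting an instance into groups [PW10, CFK+15].

### 6.1 All Regular Densities

Consider $k\ge2$ variables $x_1,\dots,x_k\in\{0,\dots,n-1\}$, with a constraint on each pair of variables. A node of a small graph cannot remember all $k$ values. We instead store them as the digits of a real parameter $c$, which a path reads many times.

**Lemma 5** *From such a system one can construct, in time polynomial in $3^kn$, a layered graph of depth less than $2\cdot3^k$, with $O(3^kkn^2)$ arcs and $W=(kn)^{O(k)}$. The system is satisfiable if and only if some path has $q(\pi)-z(\pi)^2\le0$.*

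**Proof.** Let $M=kn$ and $\varepsilon=1/(40M)$. We define gadgets $G_i(\gamma)$, for $0\le i\le k$ and $|\gamma|\le6\varepsilon^{i+1}$. Each layer of a gadget consists of the *states* $0,\dots,M$, and arc costs are polynomials in $c$.

The gadget $G_0(\gamma)$ has an arc $s\to s$ of cost $c^2-\gamma sc$ for each state $s$. For $i\ge1$, the gadget $G_i(\gamma)$ consists of five parts in series:

1. a copy of $G_{i-1}(2\gamma-4\varepsilon^i)$, with costs multiplied by $\frac14$;
2. *up arcs* $s\to s+x$, for $0\le x<n$ and $s+x\le M$, of cost $\frac12(x^2\varepsilon^{2i}+\gamma sx\varepsilon^i)$;
3. a copy of $G_{i-1}(4\varepsilon^i)$, with costs multiplied by $\frac12$;
4. *down arcs* $s+x\to s$, with the same costs as the corresponding up arcs;
5. another copy of part 1.

The parameters of the copies are at most $6\varepsilon^i$ in absolute value, as required.

Every traversal of $G_0$ is *consistent* with the empty tuple. A traversal of $G_i$ is consistent with $(x_1,\dots,x_i)$ if its three sub-traversals are consistent with $(x_1,\dots,x_{i-1})$, and its up and down arcs both use $x=x_i$. A consistent traversal ends in the state in which it starts.

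We claim that the following hold for every real $c$.

(i) A traversal from state $s$ that is consistent with $(x_1,\dots,x_i)$ costs $t^2+\gamma st$, where $t=\sum_{j\le i}x_j\varepsilon^j-c$.

(ii) A traversal that is consistent with no tuple costs at least $\varepsilon^{2i}/16$.

Both hold for $i=0$. For the induction we use the inequality

$$t^2+\gamma st\ge t^2/2-\gamma^2M^2/2.\tag{8}$$

Suppose first that the three sub-traversals are consistent with a common tuple, and put $t_0=\sum_{j<i}x_j\varepsilon^j-c$. Let the up arc be $s\to s+x$, and let the down arc be $s'+x'\to s'$, so that $s+x=s'+x'$. Parts 1 and 2, together with half the cost of part 3, contribute

$$\tfrac14\big[t_0^2+(2\gamma-4\varepsilon^i)st_0\big]+\tfrac12\big[x^2\varepsilon^{2i}+\gamma sx\varepsilon^i\big]+\tfrac14\big[t_0^2+4\varepsilon^i(s+x)t_0\big]=\tfrac12(t^2+\gamma st),$$

where $t=t_0+x\varepsilon^i$. Likewise, the rest contributes $\frac12(t'^2+\gamma s't')$, where $t'=t_0+x'\varepsilon^i$. For $x=x'$, this proves (i). For $x\ne x'$, we have $|t-t'|\ge\varepsilon^i$, and (8) bounds the cost from below by

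$$\varepsilon^{2i}/8-18M^2\varepsilon^{2i+2}\ge\varepsilon^{2i}/16.$$

In the remaining case, either some sub-traversal is inconsistent, or two of them have different tuples. Apply (8) to the consistent sub-traversals and to the up and down arcs. The negative terms total at most $19M^2\varepsilon^{2i}$ in absolute value. An inconsistent sub-traversal contributes at least $\varepsilon^{2i-2}/64$. Two different tuples have values of $t$ at least $\varepsilon^{i-1}$ apart, so their square terms contribute at least $\varepsilon^{2i-2}/16$. Since $\varepsilon^{-2}/64=25M^2$, the cost is at least $6M^2\varepsilon^{2i}$. This proves (ii).

Take $G_k(0)$, with state 0 as source and sink, and delete everything that lies on no path. Each assignment has a consistent path, whose cost is $(\sum_jx_j\varepsilon^j-c)^2$.

For $i<j$, consider the copy of $G_i$ reached by descending into part 3 at level $j$, and into part 1 at all other levels. A consistent path enters this copy in state $x_j$, and takes the up arc $x_j\to x_j+x_i$. Add 1 to the cost of each up arc of this copy whose two values violate the constraint on $\{i,j\}$. Now a path has cost at most zero for some $c$ exactly when it is consistent with a satisfying assignment.

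Along every path, the coefficients of $c^2$ sum to 1. Let $q(\alpha)$ and $-2z(\alpha)$ be the constant and linear coefficients of the cost of $\alpha$. A path then costs $q(\pi)-2z(\pi)c+c^2$, whose minimum over $c$ is $q(\pi)-z(\pi)^2$. The weights have a common denominator of size $(kn)^{O(k)}$. Multiplying $z$ by this denominator, and $q$ by its square, completes the construction. ∎

**Theorem 4** *Assume ETH, and fix a regular density. There is a $\beta>0$ such that, for every sufficiently large fixed $B$, the range-optimal histogram problem cannot be solved in time $O(N^{\beta\log B})$. When $B$ is part of the input, it cannot be solved in time $N^{o(\log N)}$. Both statements hold for frequencies of $O(\log B\log N)$ bits.*

**Proof.** The vector $\omega=(1,0,\dots,0)$ has $\sigma=R(0,0)>0$. Split the $\nu$ vertices of a 3-Coloring instance into $k$ nearly equal groups. Let variable $x_i$ encode a coloring of group $i$, so that $n=3^{\lceil\nu/k\rceil}$. The constraint on a pair requires the union of the two groups to be properly colored. Apply Lemma 5 and Theorem 3, with any $B\ge2D3^k$. The result has $N=(Bn)^{O(1)}$ and frequencies of $O(k\log N)$ bits.

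For fixed $B$, take the largest admissible $k$, which is $\Theta(\log B)$. An $O(N^{\beta\log B})$ algorithm would decide 3-Coloring in time $2^{O(\beta\nu+\nu/k)}\nu^{O(1)}$. For small $\beta$ and large $B$, this contradicts ETH.

For the second statement, take $k=\lceil\sqrt\nu\rceil$ and $B=2D3^k$. Then $\log N=O(\sqrt\nu)$, and $N^{o(\log N)}=2^{o(\nu)}$. ∎

### 6.2 Densities with a Negative Direction

**Theorem 5** *Fix a regular density with $\omega^TC\omega<0$ for some $\omega$. The range-optimal histogram problem is NP-hard. Under ETH, there is a $\beta>0$ such that, for every sufficiently large fixed $B$, it cannot be solved in time $O(N^{\beta B})$, even for frequencies of $O(B\log N)$ bits. In particular, this holds for the start-first mix.*

**Proof.** By continuity, we may take $\omega$ rational. Split the $\nu$ numbers of a Subset Sum instance into $T$ nearly equal groups. Use one node per layer. For each subset of group $i$, add an arc into layer $i$, with $q=0$ and with $z$ equal to the sum of the subset. Subtract the target from $z$ on the arcs into layer 1. The instance is solvable exactly when some path has $q(\pi)+z(\pi)^2\le0$, so Theorem 3 applies.

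With $T=\nu$ and $B=DT+1$, the reduction is polynomial. With $B$ fixed and $T=\lfloor(B-1)/D\rfloor$, it gives $N=2^{O(\nu/B)}$, and the bound follows as in Theorem 4. For the start-first mix, $\omega=(1,-2)$ gives $\sigma=-1$. ∎

Enumerating all histograms takes time $N^{B+O(1)}$. Theorems 1, 4 and 5 therefore give the dichotomy.

**Theorem 6** *Let $R(x,y)=\sum C_{ij}x^iy^j$ be a fixed symmetric polynomial over $\mathbb Q$ that is positive on $[0,1]^2$, and assume ETH. If $C$ is positive semidefinite, the range-optimal histogram problem has time complexity $N^{\Theta(\log B)}$ and is not NP-hard. Otherwise it has time complexity $N^{\Theta(B)}$ and is NP-hard.*

In the first case, NP-hardness would give a quasi-polynomial algorithm for 3-SAT, contrary to ETH.

## 7 Arbitrary Work Loads

We now let the query mix be part of the input. The approximation scheme of Section 4.2 then has no counterpart.

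**Theorem 7** *For every fixed $0<\epsilon<1$, it is NP-hard to distinguish the following two cases, given $F$, $B$ and a query mix:*

- *some histogram with at most $B$ buckets has error zero;*
- *every histogram with at most $N^{1-\epsilon}B$ buckets has positive error.*

*This holds even if all frequencies lie in $\{1,\dots,7\}$ and the mix is uniform over $O(N)$ ranges.*

**Proof.** We reduce from Positive 1-in-3 SAT, which is NP-complete [Sch78]. Given triples of Boolean variables, it asks for an assignment that makes exactly one variable of each triple true.

The sequence $P$ consists of *blocks*, with two zeros between consecutive blocks and at either end. A block is either a *bump* $(2)$ or an *arch* $(3,4,3)$. Adding $4t$ to $P_t$ puts all frequencies in $\{1,\dots,7\}$.

To *tie* positions $a<b$, we include the range $(a,b]$ in the mix. Zero error then requires $e_a=e_b$. We tie every other zero of $P$ to position 0, so that a histogram with zero error has $H=0$ at all the zeros.

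In such a histogram, each block behaves as if its two adjacent zeros were boundaries. Indeed, if one of them is not a boundary, the piece of $H$ through it vanishes at two consecutive positions, and so is identically zero. It cannot end inside the block, where $P>0$, so it covers the whole block.

A bump therefore has residual 0 or 2. The eight choices of boundaries inside an arch give the residuals

$$(0,0,0),\ (2,2,0),\ (0,2,2),\ (1,0,0),\ (0,1,0),\ (0,0,1),\ (1,0,1),\ (3,4,3).$$

Tying each position of an arch to a bump leaves only the first three. These are exactly the triples over $\{0,2\}$ whose middle entry is the sum of the other two.

Create a bump for each variable, an auxiliary bump $y$ for each triple, and a *switch* bump $s$. We identify each bump with its residual. For a triple $\{x_1,x_2,x_3\}$, use two arches to impose $y=x_1+x_2$ and $s=y+x_3$. Let $N_0$ be the last position used so far. Append $M$ further bumps, all tied to $s$, and set $B=N_0+1$. Then $N=N_0+3M$.

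If the instance is satisfiable, give residual 2 to the switch and to the true variables, and residual 0 to the false ones. The first part needs at most $N_0$ buckets, and one more bucket covers all the appended bumps. The error is zero.

If the instance is unsatisfiable, zero error forces $s=0$. Every appended bump must then be a boundary, so there are more than $M$ buckets. A suitable $M=N_0^{O(1/\epsilon)}$ makes $M\ge N^{1-\epsilon}B$. ∎

## 8 Concluding Remarks

Under ETH, we have determined the exponent of the range-optimal histogram problem, up to a constant factor, for every positive symmetric polynomial density over $\mathbb Q$ and for the start-first mix. One consequence is that, for these mixes, no bucket costs computable in polynomial time can make the dynamic program of [JKM+98] exact unless ETH fails. Carrying a few rounded moments in its state does bring it within $1+\epsilon$ of the optimum.

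Some cases remain open. If $C$ is not symmetric but $\omega^TC\omega\ge0$ for all $\omega$, as for the density $2-(y-x)$, then Theorem 4 applies, but we have no matching algorithm. The lower bounds for fixed densities use large frequencies, and do not cover frequencies bounded by a fixed polynomial in $N$. Finally, all of our results concern histograms that store bucket averages.
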